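\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\kf}[1]{\|#1\|_{\mathrm{KF},r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\Delta_{\mathrm{gap}}}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Orth-Dion Without a Fixed Point:\\ A Short Convergence Proof from Residual Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
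Orth-Dion is a low-rank spectral optimizer that combines one warm-started power iteration, QR orthogonalization, and error feedback. The main theorem of Nakamori et al.\ bounds the smallest Ky Fan norm of its first $T$ gradients by $\sqrt{2(f_0-f_\infty)L_r/T}+O(1/T)$. Their argument passes through a coupled fixed-point system meant to show that the error-feedback residual is small. We give a short proof that allows the residual to stay large. By construction, the residual is orthogonal to the current left factor and to the previous right factor. One induction turns this into alignment with the gradient, and one telescoping sum gives the theorem. The only outside results used are the perturbation bounds of Weyl and Wedin. We work under the standing assumptions of the original paper and make explicit that the first QR factorization must be nondegenerate. A $2\times2$ example shows that a condition on the start is necessary.
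\end{abstract}

\section{Introduction}
\label{sec:intro}

Spectral optimizers such as Muon \citep{muon} orthogonalize a full matrix at every step, which is costly when that matrix is spread over many devices. Dion \citep{dion} works with two rank-$r$ factors instead and keeps what they miss in a residual. Orth-Dion \citep{orthdion} orthogonalizes both factors, so its update has operator norm one. Theorem~5.1 of that paper gives it the rate of exact rank-$r$ spectral descent, up to a remainder $O(1/T)$.

The natural way to prove such a result is to treat the residual as a small perturbation. The original argument does so. It transfers the spectral gap from the gradient to the buffer, bounds an oracle defect, and applies Banach's theorem to four coupled relations, concluding that the residual has the order of the step size $\eta$. However, a gradient tail of size $\eta$ can accumulate for about $1/\eta$ steps and leave a residual of constant size (Section~\ref{sec:residual}).

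We control the direction of the residual instead. A residual that is nearly orthogonal to the leading singular subspaces of the gradient hardly disturbs the power iteration. The contraction hypothesis of the theorem keeps such a residual below half of the $r$th singular value. Each new subspace error comes from just two residuals, so the errors contract.

\paragraph{Contributions.}
We (i)~prove the convergence theorem from a single invariant with explicit constants, without a fixed-point argument, an oracle defect, or the singular subspaces of the buffer; (ii)~show that the same invariant gives the exact spectral-descent inequality when the step size is not tied to the horizon; and (iii)~examine which hypotheses are needed. The proof of the theorem consists of the identities \eqref{eq:id} and Appendices~\ref{app:lemma} and~\ref{app:main}. It does not use (ii) or (iii).

\section{Background: Algorithm and Assumptions}
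\label{sec:background}

\textbf{Notation.}\;
Let $f:\R^{m\times n}\to\R$ be differentiable and bounded below by $f_\infty$. Put $f_0=f(X_0)$ and $G_t=\nabla f(X_t)$. We write $\nm{\cdot}$ for the operator norm and $\kf{A}=\sum_{i\le r}\sigma_i(A)$ for the Ky Fan norm. Singular values past the dimension are zero.

\textbf{The algorithm.}\;
Algorithm~\ref{alg} is Orth-Dion with error-feedback coefficient $\beta=1$. It starts from $R_0=0$ and a matrix $V_{-1}\in\R^{n\times r}$ with orthonormal columns. The map $\orth$ returns the orthonormal factor of a thin QR factorization, with the usual convention that the triangular factor has nonnegative diagonal.

\begin{algorithm}[h]
\caption{Step $t$ of Orth-Dion with $\beta=1$ \citep{orthdion}}
\label{alg}
\begin{algorithmic}[1]
\STATE $M_t\leftarrow G_t+R_t$ \hfill $\triangleright$ buffer
\STATE $U_t\leftarrow\orth(M_tV_{t-1})$, \quad $V_t\leftarrow\orth(M_t^\top U_t)$ \hfill $\triangleright$ power iteration
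\STATE $D_t\leftarrow U_tV_t^\top$, \quad $X_{t+1}\leftarrow X_t-\eta D_t$ \hfill $\triangleright$ update
\STATE $R_{t+1}\leftarrow(I-U_tU_t^\top)M_t$ \hfill $\triangleright$ residual
\end{algorithmic}
\end{algorithm}

\textbf{Assumptions.}\;
These are the standing assumptions of \citet[Section~2 and Appendix~A]{orthdion}, with their labels. We need the conditions on the iterates only for $0\le t<T$.
\begin{itemize}
\item[(A)] $f(X+Y)\le f(X)+\ip{\nabla f(X)}{Y}+\frac{L_r}{2}\nm{Y}^2$ whenever $Y$ has rank at most $r$. For such $Y$, the dual Ky Fan norm used in the original statement equals $\nm{Y}$.
\item[(A$'$)] $\fn{\nabla f(X)-\nabla f(Y)}\le L_F\fn{X-Y}$.
\item[(B$'$)] $\sigma_r(G_t)-\sigma_{r+1}(G_t)\ge\gap>0$.
\item[(B$''$)] $\sigma_{r+1}(G_t)\le\tau$, where $\tau=b\eta$ for a constant $b$. We use this only at $t=0$.
\item[(C$'$)] $\fn{G_t}\le G_F$ and $\sigma_1(G_t)\le\kappa_G\,\sigma_r(G_t)$.
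\end{itemize}
The theorem's hypothesis ``$\rho'<1$'' is defined in Appendices~A and~C of that paper as
\begin{equation}
\label{eq:rho}
\frac{\sigma_{r+1}(M_t)}{\sigma_r(M_t)}\Big(1+\frac{\sigma_1(G_t)}{\sigma_r(G_t)}\Big)\le\rho'<1,
\qquad\text{which implies}\qquad
\sigma_{r+1}(M_t)\le\frac{\rho'}{2}\,\sigma_r(M_t).
\end{equation}

\textbf{Initialization.}\;
The original paper leaves $V_{-1}$ unspecified. The first factor $U_0$ is determined only when $G_0V_{-1}$ has rank $r$, and we record this as
\begin{equation}
\label{eq:start}
\sigma_r(G_0V_{-1})\ge\omega>0 .
\end{equation}
Under B$'$, a uniformly random $V_{-1}$ satisfies \eqref{eq:start} for some $\omega$ almost surely.

\textbf{Standard facts.}\;
All projectors below are orthogonal.
\begin{itemize}
\item[(F1)] \emph{Weyl's inequality} \citep{stewartsun}: $|\sigma_i(A)-\sigma_i(A')|\le\nm{A-A'}$.
\item[(F2)] \emph{Wedin's theorem} \citep{wedin}: if $\sigma_r(A)-\sigma_{r+1}(A')\ge g>0$, then the projectors onto the leading $r$-dimensional left singular subspaces of $A$ and $A'$ differ by at most $\nm{A-A'}/g$ in norm. The same holds on the right.
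\item[(F3)] If $A$ has rank $r$, $P'$ projects onto its column space, and $P$ is a rank-$r$ projector, then $\sigma_r(A)\nm{P-P'}\le\nm{(I-P)A}$. Indeed, projectors of equal rank satisfy $\nm{P-P'}=\nm{(I-P)P'}$, and $P'=AA^{+}$ with $\nm{A^+}=1/\sigma_r(A)$.
\end{itemize}

\section{The Residual: Large but Orthogonal}
\label{sec:residual}

\textbf{The residual need not be small.}\;
Take $f(X)=\frac12\fn{X}^2$, $r=1$, $X_0=\diag(1,\eta/4)$, $V_{-1}=e_1$, and $\eta=1/(2T)$. For $t<T$,
\[
G_t=\diag(1-t\eta,\ \eta/4),\qquad R_t=\diag(0,\ t\eta/4).
\]
All assumptions hold with constants independent of $T$, including $\rho'=1/2$. Yet $\nm{R_{T-1}}\to1/8$ as $\eta\to0$. Thus the estimate $O(\tau+\eta)$ in \citet[Proposition~F.3]{orthdion} does not bound the residual along a run.

\textbf{Three identities.}\;
Let $P_t=U_tU_t^\top$ and $Q_t=V_tV_t^\top$. Write the second QR factorization as $M_t^\top U_t=V_tZ_t^\top$. Then $Z_t$ is lower triangular with nonnegative diagonal, and $P_tM_t=U_tZ_tV_t^\top$. We have
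\begin{equation}
\label{eq:id}
P_tR_{t+1}=0,\qquad R_{t+1}Q_{t-1}=0,\qquad G_t=U_tZ_tV_t^\top+R_{t+1}-R_t .
\end{equation}
The first and third follow from the definition of $R_{t+1}$. The second holds because the columns of $M_tV_{t-1}$ lie in the range of $P_t$.

\textbf{Geometric interpretation.}\;
By the third identity, whatever the factors miss of $G_t$ comes from two residuals. By the first two, a residual meets a leading singular subspace of $G_t$ only through an earlier subspace error. If both residuals have norm below $\sigma_r(G_t)/2$, each passes on less than half of that error.

\section{Convergence Theory}
\label{sec:theory}

\subsection{Alignment by Induction}

Let $s_t=\sigma_r(G_t)\ge\gap$. Let $\hP_t$ and $\hQ_t$ project onto the leading $r$-dimensional left and right singular subspaces of $G_t$.

\begin{lemma}[Alignment]
\label{lem:align}
Assume B\/$'$, C\/$'$, \eqref{eq:rho} and \eqref{eq:start}. Suppose that $\sigma_{r+1}(G_0)\le\tau$ and that $\nm{G_{t+1}-G_t}\le\delta$ for $t<T-1$. Put
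\[
\eps=\frac{1-\rho'}{4},\qquad \theta=\frac{1}{\gap}\Big(\frac{4\tau G_F}{\omega}+\frac{\delta}{\eps}\Big).
\]
If $(\kappa_G+3)\theta\le\eps$, then for all $0\le t<T$,
\[
\nm{R_t}\le\tfrac12s_t,\qquad \nm{\hP_tR_t}\le\tfrac12\theta s_t,\qquad \nm{P_t-\hP_t}\le\theta .
\]
\end{lemma}

The lemma is a statement about slowly varying matrices and makes no use of $f$. It is proved in Appendix~\ref{app:lemma}.

\subsection{Main Theorem}

\begin{theorem}[Convergence of Orth-Dion]
\label{thm:main}
Assume A, A$'$, B\/$'$, B\/$''$, C\/$'$, \eqref{eq:rho} and \eqref{eq:start}, and let $\eta=c/\sqrt T$ with $c>0$. Then
\begin{equation}
\label{eq:main}
\min_{0\le t<T}\kf{G_t}\le\sqrt{\frac{2(f_0-f_\infty)L_r}{T}}+\frac{C}{T},
\end{equation}
where $C$ depends only on $c$, $r$, $f_0-f_\infty$, and the constants in the hypotheses.
\end{theorem}

This is Theorem~5.1 of \citet{orthdion}. Their displayed statement omits A$'$ and B$''$, but their proof uses both through their Proposition~F.3.

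By Lemma~\ref{lem:align}, each of the $r$ diagonal entries of $Z_t$ is at least $3s_t/4$, and the residual subtracts at most $s_t/2$ from each. Hence $\ip{G_t}{D_t}\ge rs_t/4$, and it remains to telescope. Appendix~\ref{app:main} gives the details.

\section{Analysis and Discussion}
\label{sec:discussion}

\textbf{Reading the remainder.}\;
Assumption B$'$ keeps $\kf{G_t}$ above $r\gap$. Therefore \eqref{eq:main}, however it is proved, limits the horizon on which the hypotheses can hold. Our proof uses this openly: a quantity that is $O(T^{-1/2})$ and at least $r\gap$ is also $O(1/T)$. The constant $C$ depends on $\gap$, as do the error terms of the original analysis.

One may also want the leading constant to come from a descent inequality that has content on arbitrarily long runs, such as those in Section~\ref{sec:residual}. The same lemma provides one.

\begin{proposition}[Step size independent of the horizon]
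\label{prop:sharp}
Assume A, A$'$, B\/$'$, B\/$''$, C\/$'$, \eqref{eq:rho} and \eqref{eq:start}. There are $\eta_0>0$ and $C'$, independent of $\eta$ and $T$, such that for $\eta\le\eta_0$,
\[
\frac1T\sum_{t<T}\kf{G_t}\le\frac{f_0-f_\infty}{\eta T}+\frac{L_r\eta}{2}+\frac{C'}{T}.
\]
\end{proposition}

The minimum over $\eta$ of the first two terms is the leading term of \eqref{eq:main}. Step~3 of \citet[Appendix~H]{orthdion} asserts this inequality for the minimum over $t$, but the estimates before it leave an error of order $\eta$ rather than $1/T$. We prove it in Appendix~\ref{app:sharp}.

\textbf{Which hypotheses are needed.}\;
The two assumptions missing from the original displayed statement can be relaxed as follows.

\begin{proposition}[Weaker hypotheses]
\label{prop:weak}
Let $\tau_0=\eps\omega\gap/(8(\kappa_G+3)G_F)$.
\begin{itemize}
\item[(a)] In Theorem~\ref{thm:main}, B\/$''$ can be replaced by $\sigma_{r+1}(G_0)\le\tau_0$. For an arbitrary tail bound $\tau$, \eqref{eq:main} holds with an added term $O(\tau)$.
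\item[(b)] If $f$ is fixed and $X_0$ lies in a fixed bounded set, then A$'$ can be dropped from Theorem~\ref{thm:main} and from (a). The constant $C$ then also depends on $f$ and on that set.
\end{itemize}
\end{proposition}

So A, B$'$, C$'$ and $\rho'<1$ suffice, given a condition on the first step alone. Without such a condition the statement is false: if either B$''$ or \eqref{eq:start} is deleted from Theorem~\ref{thm:main}, the gradient norm can stay equal to $1$ forever. Appendix~\ref{app:hyp} contains the proof and the example.

\section{Related Work}
\label{sec:related}

\textbf{Low-rank spectral optimizers.}\;
The closest work is \citet{orthdion}, and we know of no other proof of its theorem. We take from it the use of $\nm{D_t}=1$ in the smoothness inequality, and the idea of following the singular subspaces of the gradient, with their drift bounded by Wedin's theorem. The invariant built on \eqref{eq:id} replaces the rest of its argument.

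\textbf{Power iteration with error feedback.}\;
The recursion for the subspaces and the residual comes from PowerSGD \citep{powersgd}. \citet{powersgdplus} show that stochastic PowerSGD can lock onto a wrong subspace, and they restore convergence with periodic SVD steps. Our example in Appendix~\ref{app:hyp} is a deterministic instance of the same mechanism.

\textbf{Perturbed subspace iteration and QR.}\;
Propagating an angle bound through perturbed power steps is standard; see \citet{hardtprice}, and \citet{chenma} for tracking inside a spectral optimizer. Here the perturbation can be comparable to the signal, and \eqref{eq:id} is what makes its effect small. Our paired left and right estimates follow the pattern of the proof of \citet{wedin}. Appendix~\ref{app:sharp} uses the classical fact that repeated QR factorizations move mass toward the leading entries of a triangular matrix \citep{mathias,chandra}. We measure that movement with diagonal weights, in the manner of \citet{brockett}.

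\section{Conclusion}

The convergence theorem for Orth-Dion follows from two orthogonality relations that its residual satisfies exactly. They keep the factors aligned with the gradient even when the residual has constant size.

\textbf{Limitations.}\;
Like the original theorem, ours concerns exact gradients and $\beta=1$. It assumes a uniform gap, and hypothesis \eqref{eq:rho} involves the algorithm's own buffer. It says nothing once the gap closes. We do not treat the amortized variant of \eqref{eq:rho} in \citet[Appendix~G]{orthdion}.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:align}}
\label{app:lemma}

\begin{proof}
Since $\kappa_G\ge1$, we have $\theta\le\eps/4\le1/16$. We show by induction that for $1\le t<T$,
\begin{equation}
\label{eq:inv}
\nm{R_t}\le\tfrac12s_t,\qquad
\nm{\hP_tR_t},\ \nm{R_t\hQ_t}\le\tfrac12\theta s_t,\qquad
\nm{Q_{t-1}-\hQ_t}\le\theta .
\end{equation}
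The bound on $\nm{P_t-\hP_t}$ is obtained along the way, in Step~3.

\textbf{Step 1 (Start).}\;
Fact (F3) with $A=G_0V_{-1}$ gives $\nm{P_0-\hP_0}\le\tau/\omega\le\theta$, because $\gap\le G_F$. As $R_0=0$, the lemma holds at $t=0$. Since $\omega\le G_F$,
\[
\nm{R_1}=\nm{(I-P_0)G_0}\le\tau+\tau G_F/\omega\le\tfrac12\theta\gap .
\]
If $T>1$, then (F3) with $A=(\hP_1G_1)^\top$ and the third identity in \eqref{eq:id} give
\[
s_1\nm{Q_0-\hQ_1}\le\nm{G_1(I-Q_0)}\le\delta+\nm{R_1}\le\theta\gap .
\]
As $\gap\le s_1$, this proves \eqref{eq:inv} at $t=1$.

Now assume \eqref{eq:inv} at time $t$, and drop the index $t$ from $G,M,R,s,\hP,\hQ$.

\textbf{Step 2 (Size of the next residual).}\;
Let $H=\hP G=G\hQ$ and $N=(I-\hP)M(I-\hQ)$. Then $M=H+N+E$, where
\[
E=\hP R+(I-\hP)R\hQ,\qquad \nm{E}\le\theta s,\qquad \nm{N}\le\sigma_{r+1}(G)+\nm{R}\le\tfrac32s .
\]
The matrices $H$ and $N$ have orthogonal column spaces and orthogonal row spaces. So the nonzero singular values of $H+N$ are those of $H$ together with those of $N$. Hence $\sigma_{r+1}(H+N)\ge\min\{\nm N,s\}$ and $\sigma_r(H+N)\le\max\{\nm N,s\}$. By (F1) and \eqref{eq:rho},
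\[
\min\{\nm N,s\}\le\tfrac{\rho'}2\max\{\nm N,s\}+\tfrac32\theta s .
\]
The right side is at most $\frac34s+\frac3{32}s<s$. Therefore $\nm N<s$, and the inequality reads $\nm N\le(\frac{\rho'}2+\frac32\theta)s$. By \eqref{eq:id} we have $R_{t+1}=(I-P_t)M(I-Q_{t-1})$. Also $\nm{H(I-Q_{t-1})}=\nm{H(\hQ-Q_{t-1})}\le\kappa_G\theta s$. Adding the contributions of $H$, $N$ and $E$,
\[
\nm{R_{t+1}}\le\big(\tfrac{\rho'}2+(\kappa_G+\tfrac52)\theta\big)s\le qs,
\qquad q:=\tfrac{\rho'}2+\eps=\tfrac12-\eps .
\]

\textbf{Step 3 (Contraction).}\;
Each line below feeds the next. Lines one and three use the orthogonality relations in \eqref{eq:id}. Lines two and four use (F3), with $A=H$ and $A=H^\top$, and then the third identity in \eqref{eq:id}.
\begin{align*}
\nm{R_{t+1}\hQ}&=\nm{R_{t+1}(\hQ-Q_{t-1})}\le q\theta s,\\
s\nm{P_t-\hP}&\le\nm{(I-P_t)G\hQ}\le\nm{R_{t+1}\hQ}+\nm{R\hQ}\le(1-\eps)\theta s,\\
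\nm{\hP R_{t+1}}&=\nm{(\hP-P_t)R_{t+1}}\le q\theta s,\\
s\nm{Q_t-\hQ}&\le\nm{\hP G(I-Q_t)}\le\nm{\hP R_{t+1}}+\nm{\hP R}\le(1-\eps)\theta s .
\end{align*}

\textbf{Step 4 (Drift).}\;
Let $t+1<T$, and note that $\delta\le\eps\theta\gap$. Fact (F1) gives $s\le(1+\eps)s_{t+1}$. Apply (F2) with $g=\gap$, taking $A$ to be whichever of $G_t,G_{t+1}$ has the larger $\sigma_r$. It shows that $\nm{\hP_{t+1}-\hP}$ and $\nm{\hQ_{t+1}-\hQ}$ are at most $\eps\theta$. Hence $\nm{Q_t-\hQ_{t+1}}\le\theta$, and
\[
\nm{R_{t+1}}\le q(1+\eps)s_{t+1},\qquad
\nm{\hP_{t+1}R_{t+1}},\ \nm{R_{t+1}\hQ_{t+1}}\le q(1+\eps)^2\theta s_{t+1}.
\]
Since $q(1+\eps)^2=\frac12(1-3\eps^2-2\eps^3)\le\frac12$, we have \eqref{eq:inv} at time $t+1$.
\end{proof}

\section{Complete Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We have $\nm{D_t}=1$ and $\fn{D_t}=\sqrt r$. By A$'$ and B$''$ we may take $\delta=L_F\sqrt r\,\eta$ and $\tau=b\eta$ in Lemma~\ref{lem:align}. Then $\theta$ is a constant multiple of $\eta$, so the lemma applies whenever $T$ is at least some constant $T_0$. For $T<T_0$, the bound $\kf{G_0}\le\sqrt r\,G_FT_0/T$ already gives \eqref{eq:main}. Let $T\ge T_0$.

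\textbf{Step 1 (Descent direction).}\;
The matrix $H_t=\hP_tG_t$ has $\sigma_r(H_t)=s_t$, and the lemma gives
\begin{equation}
\label{eq:close}
\nm{U_tZ_tV_t^\top-H_t}=\nm{(P_t-\hP_t)M_t+\hP_tR_t}\le(\kappa_G+1)\theta s_t\le\tfrac14s_t .
\end{equation}
So $\sigma_r(Z_t)\ge\frac34s_t$ by (F1). The diagonal entries of the triangular matrix $Z_t$ are its eigenvalues and are nonnegative, so each is at least $\frac34s_t$. Thus
\[
\ip{G_t}{D_t}=\tr Z_t-\tr(U_t^\top R_tV_t)\ge\tfrac34rs_t-r\nm{R_t}\ge\tfrac14rs_t .
\]

\textbf{Step 2 (Telescoping).}\;
By A, $f(X_{t+1})\le f(X_t)-\eta\ip{G_t}{D_t}+L_r\eta^2/2$. Put $s_*=\min_{t<T}s_t$ and sum over $t$:
\begin{equation}
\label{eq:tele}
\frac{rs_*}{4}\le\frac1T\sum_{t<T}\ip{G_t}{D_t}\le\frac{f_0-f_\infty}{\eta T}+\frac{L_r\eta}{2}.
\end{equation}
The right side equals $a/\sqrt T$, where $a=(f_0-f_\infty)/c+L_rc/2$. Since $s_*\ge\gap$,
\[
\min_{t<T}\kf{G_t}\le\kappa_Grs_*\le\frac{\kappa_Gr s_*^2}{\gap}\le\frac{16\kappa_Ga^2}{r\gap\,T},
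\]
which implies \eqref{eq:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Choose $\eta_0\le r\gap/(4L_r)$ so small that Lemma~\ref{lem:align} applies for $\eta\le\eta_0$, with $\theta=O(\eta)$. Implied constants are independent of $t$, $T$ and $\eta$. Both \eqref{eq:close} and \eqref{eq:tele} hold, and the latter gives
\begin{equation}
\label{eq:length}
\eta T\le\ell:=\frac{8(f_0-f_\infty)}{r\gap}.
\end{equation}
By \eqref{eq:tele}, it suffices to bound $\sum_{t<T}(\kf{G_t}-\ip{G_t}{D_t})$ by a constant.

\textbf{Step 1 (Loss per step).}\;
Let $d_t=\sum_{i>j}(Z_t)_{ij}^2$. The nuclear norm $\nm{Z_t}_*$ is at most the sum of the column norms of $Z_t$. Using $\sqrt{x^2+y}\le x+y/(2x)$ and $(Z_t)_{jj}\ge\frac34\gap$, we get $\nm{Z_t}_*\le\tr Z_t+d_t/\gap$. By \eqref{eq:close}, $\kf{G_t}=\nm{Z_t}_*+O(\eta)$. The lemma gives $\nm{P_tR_t}\le\theta s_t$, so $\ip{G_t}{D_t}=\tr Z_t+O(\eta)$. Hence
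\[
\kf{G_t}-\ip{G_t}{D_t}\le d_t/\gap+O(\eta).
\]

\textbf{Step 2 (Summing the losses).}\;
Let $\Lambda=\diag(\sqrt r,\sqrt{r-1},\dots,1)$. Every $r\times r$ matrix $Y$ satisfies
\begin{equation}
\label{eq:weights}
\fn{Y\Lambda}^2-\fn{\Lambda Y}^2=\sum_{i,j}(i-j)Y_{ij}^2 .
\end{equation}
For $t+1<T$, write the first QR factorization as $M_{t+1}V_t=U_{t+1}S$. Then $S$ is upper triangular and $S=Z_{t+1}V_{t+1}^\top V_t$. By A$'$ and (F2), $H_{t+1}=H_t+O(\eta)$. Using \eqref{eq:close} at times $t+1$ and $t$,
\[
U_{t+1}S=(U_{t+1}Z_{t+1}V_{t+1}^\top)V_t=U_tZ_t+O(\eta).
\]
All these matrices are bounded. Applying \eqref{eq:weights} to $Z_t$ and to $S$ therefore gives
\[
\fn{\Lambda Z_t}^2+d_t\le\fn{Z_t\Lambda}^2=\fn{S\Lambda}^2+O(\eta)\le\fn{\Lambda S}^2+O(\eta)\le\fn{\Lambda Z_{t+1}}^2+O(\eta),
\]
where the last step uses $\nm{V_{t+1}^\top V_t}\le1$. Since $Z_{T-1}$ is bounded, summing gives $\sum_{t<T}d_t=O(1+\eta T)$. By Step~1 the total loss is $O(1+\eta T)$, which is $O(1)$ by \eqref{eq:length}.
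\end{proof}

\section{The Hypotheses: Additional Details}
\label{app:hyp}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Put $\delta_0=\eps^2\gap/(2(\kappa_G+3))$. Lemma~\ref{lem:align} applies with $\tau=\tau_0$ and $\delta=\delta_0$. Appendix~\ref{app:main} used A$'$ and B$''$ only to apply the lemma for large $T$.

(a) Under A$'$, the drift $\nm{G_{t+1}-G_t}$ is at most $\delta_0$ for large $T$. This settles the case $\sigma_{r+1}(G_0)\le\tau_0$. Otherwise $\tau>\tau_0$, and $\kf{G_0}\le(\sqrt r\,G_F/\tau_0)\,\tau$.

(b) We must show, without A$'$, that the drift is at most $\delta_0$ for small $\eta$. For $Y=\pm e_ie_j^\top$, assumption A and differentiability give
\[
\ip{\nabla f(X)}{Y}=\sup_{h>0}\Big(\frac{f(X+hY)-f(X)}{h}-\frac{L_rh}{2}\Big).
\]
So each partial derivative and its negative are lower semicontinuous. Hence $\nabla f$ is continuous, and uniformly continuous on bounded sets.

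Let $T'=\min\{T,\lfloor(\ell+1)/\eta\rfloor\}$, with $\ell$ as in \eqref{eq:length}. The first $T'$ iterates lie within distance $\ell+1$ of $X_0$. For small $\eta$ their gradients therefore drift by at most $\delta_0$ per step. The lemma then applies on the horizon $T'$, and so does \eqref{eq:tele}, which gives $\eta T'\le\ell$ once $\eta\le r\gap/(4L_r)$. For $\eta\le1$ we have $\eta\lfloor(\ell+1)/\eta\rfloor>\ell$. Thus $T'=T$.
\end{proof}

\textbf{A condition on the start is necessary.}\;
Let $f(X)=\frac12\fn X^2$ on $\R^{2\times2}$, $r=1$, $V_{-1}=e_2$, and $X_0=\diag(1,x_0)$. Suppose that $x_0,\eta\in(0,\frac14]$ and that $x_0/\eta$ is not an integer. By induction,
\[
G_t=\diag(1,x_t),\qquad M_t=\diag(t+1,x_t),\qquad V_t=e_2,\qquad x_{t+1}=x_t-\eta\operatorname{sign}(x_t),
\]
with $0<|x_t|\le\frac14$. Assumptions A, A$'$, B$'$, C$'$ and \eqref{eq:rho} hold for all $t$, with $L_r=L_F=\kappa_G=1$, $G_F=2$, $\gap=\frac34$ and $\rho'=\frac12$. However, $\kf{G_t}=1$ for every $t$.

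Fix $c$ and let $\eta=c/\sqrt T$. The choice $x_0=\frac14$ is admissible for infinitely many $T$ and satisfies \eqref{eq:start} with $\omega=\frac14$, so B$''$ cannot simply be deleted. The choice $x_0=\eta/2$ satisfies B$''$ at every step, so the lower bound \eqref{eq:start} cannot be deleted either.

\end{document}
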